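\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\newcommand{\W}{\mathbf{W}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\Sig}{\mathbf{\Sigma}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\E}{\mathbb{E}}

\title{On Minimal Conditions for Sparse Signal Recovery:\\ Adaptive Whitening Almost Reaches the Kruskal Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An auto-encoder recovers a sparse hidden signal when the rows of its dictionary are incoherent and have unit length. Identifying the signal takes much less, namely that small sets of rows be linearly independent. We show that this weaker condition also suffices for efficient recovery, up to a subpolynomial factor in the sparsity. Let a rational dictionary have $m$ rows, any $K$ of which are independent. We give a polynomial-time encoder that exactly recovers signals with $K/m^{o(1)}$ active units, on any support, when the active values are mildly random. The dictionary may be highly overcomplete, arbitrarily coherent and exponentially ill-conditioned. With no assumption on the dictionary at all, the encoder finds an exact representation with $km^{o(1)}$ rows of data generated by $k$ rows, a task known to be hard for worst-case values. The encoder creates incoherence by repeatedly whitening the dictionary and normalizing its rows. The main step is to maintain this whitening so that each row changes scale only polylogarithmically often, even when the dictionary spans exponentially large ranges.
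\end{abstract}

\section{Introduction}
\citet{arpit} proposed reading an auto-encoder (AE) as a map $\h\mapsto\x\mapsto\hat\h$. The decoder generates data $\x=\W^T\h$ from a random sparse signal, and the encoder tries to get the signal back. Their recovery bounds are strong when the rows of $\W$ have unit length and are incoherent. They also showed that such rows generate nearly white data, and suggested whitening as an aid to recovery. This leaves open which properties of $\W$ recovery really requires, and how much whitening can supply when they are missing.

We show that whitening can supply almost everything, provided that it is allowed to depend on the input. The only property of $\W$ that remains is linear independence of small sets of rows, which every method needs. In particular, suppose that $m=\mathrm{poly}(n)$ rational vectors in $\mathbb R^n$ are in general position. Then a combination of any $n^{1-o(1)}$ of them, with random coefficients, can be decoded exactly in polynomial time. As consequences, every linear code over the rationals can be decoded from random error values almost up to its distance, and sparse polynomials with random coefficients can be interpolated from almost the minimum number of arbitrary positive points.

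\section{Sparse Signal Recovery without Incoherence}
Let $\W\in\mathbb R^{m\times n}$ have rows $\W_1,\dots,\W_m$, written as column vectors. Its \emph{Kruskal rank} $K$ is the largest number such that every $K$ rows are linearly independent. All signals with at most $K/2$ non-zero entries are determined by $\x=\W^T\h$ \citep{donoho}. Conversely, if $K<m$ then some $K+1$ rows are dependent, and a signal with independent uniform values on those rows is almost surely not determined by $\x$. So $K$ is, within a factor of two, the limit of recovery on arbitrary supports with unlimited computation.

Efficient methods are known to approach this limit under metric conditions such as restricted isometry \citep{candes}, or under special algebraic structure. The guarantee for greedy selection degrades polynomially with a condition number \citep{natarajan}, and there is evidence that this is unavoidable for worst-case signals \citep{lin}. Kruskal rank gives no useful control on conditioning: a matrix of small integers can have exponentially small singular values. Our question is therefore: \emph{can a polynomial-time encoder approach the Kruskal rank of every dictionary?} A single layer cannot.

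\begin{remark}
Let $m>n$, let $\W_1,\dots,\W_{m-1}$ be generic, and let $\W_m$ be a generic convex combination of them. Then $K=n$. Consider a unit $\hat h_m=s_e(\uu^T\x+b)$ with $s_e$ non-decreasing. Some $j<m$ has $\uu^T\W_j\ge\uu^T\W_m$. For every $t>0$ the unit thus responds at least as strongly to $t\W_j$, where it should output $0$, as to $t\W_m$, where it should output $t$.
\end{remark}

We keep the tied, normalized pre-activations of the AE, but compute them repeatedly, in a metric that is updated as evidence about the signal accumulates.

\section{Data Generation Process}
The data is $\x=\W^T\h+\e$, where $\W$ is known and $\e=0$ unless stated otherwise. A known decoding bias can be subtracted first. We rescale so that $\|\W_j\|\le1$ and $|h_j|\le 1$ for all $j$.

\begin{assumption}[Smooth sparse signal]\label{as}
The signal vanishes outside an arbitrary set $S$ with $|S|\le k$, where $1\le k\le m$. There are $\phi\ge1$ and scales $l_j\in[l_{\min},1]$, with $l_{\min}>0$, such that each $j\in S$ has $|h_j|\le l_j$ and
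\[
\Pr\big(h_j/l_j\in I \;\big|\; (h_i)_{i\ne j}\big)\le\phi\,|I|\qquad\text{for every interval $I$ of length } |I|\ge 1/m .
\]
\end{assumption}

The encoder knows $k$, $\phi$ and $l_{\min}$, but not $S$ or the scales. The assumption covers the following cases.

\noindent\textbf{1.} The Bounded Independent Non-negative Sparse (BINS) signals of \citet{arpit}, conditioned on their support, when the density of an active value on $(0,l_j]$ is at most $\phi/l_j$. Their continuous experiments have $\phi=1$.

\noindent\textbf{2.} Any fixed sparse vector whose entries are multiplied by independent uniform factors in $[1-1/\phi,1]$. This is a smoothed model in the sense of \citet{spielman}. The dictionary and the support are not perturbed.

\noindent\textbf{3.} Independent uniform values in $\{1/m,2/m,\dots,1\}$, with $\phi=2$. So $\log_2m$ random bits per active unit are enough. Binary signals are not covered.

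\medskip
\textbf{Precision}: Let $\gamma\in(0,1]$ be a lower bound on the least singular value of every linearly independent set of rows, and put
\[
s_*=\gamma\, l_{\min}/m^2,\qquad B=\lceil\log_2(2m/s_*)\rceil .
\]
This places no restriction on rational dictionaries. If $\W$ is an integer matrix with entries bounded by $A$, divided by $An$, then $\gamma=(An^2)^{-n}$ works, because a non-zero integer Gram determinant is at least one. Hence $B$ is at most polynomial in the length of the input.

\section{Signal Recovery Analysis}
Fix a failure probability $\delta\in(0,1)$ and an integer $R\ge1$. Define
\begin{equation}\label{eq:D}
L=100+\Big\lceil10\ln\frac{mB}{\delta}\Big\rceil,\qquad
D=\frac{64\,\phi}{\delta}\;k\,\Big(\frac{2m}{k}\Big)^{1/R}(4L)^{4R+12}.
\end{equation}
The encoder returns a set $J$ of rows, which should contain $S$ and have rank at most $D$. If $D\ge m$ it returns all rows, so from now on $D<m$. It uses the constants
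\[
N=\Big\lceil\frac{k\phi}{\delta}(4L)^{4R+6}\Big\rceil,\quad
\Lambda=(4L)^6\Big\lceil\Big(\frac{2m}k\Big)^{1/R}\Big\rceil,\quad
\eta=\frac1{4L},\quad\beta=\frac1{22L^2},\quad\rho=\frac{s_*}4 .
\]
Note that $16N\Lambda\le D<m$.

The \emph{state} consists of a threshold $s$ and, for each row, a \emph{demand} $\tau_j$ and two variances $\lambda_j,\nu_j$. These determine a covariance, its whitening metric, and regularized row lengths:
\[
\Sig=\Id+\sum_j(\lambda_j+\nu_j)\W_j\W_j^T,\qquad \M=\Sig^{-1},\qquad r_j^2=\W_j^T\M\W_j+\rho^2 .
\]
The \emph{coherences}, \emph{scores} and \emph{supplies} are
\[
a_{ij}=\frac{\W_i^T\M\W_j}{r_ir_j},\qquad z_i=\frac{|\W_i^T\M\x|}{r_i},\qquad v_j=\lambda_jr_j^2 .
\]
Thus $z_i$ is the magnitude of the pre-activation of a tied encoder with whitened, normalized rows. To \emph{balance at level $\ell$} means the following. While some row has $v_j<(1+\eta)^{2\ell}\tau_j$, take the least such $j$ and multiply $\lambda_j$ by $1+\eta$. We then say that $j$ is \emph{raised}.

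\begin{definition}[Adaptive whitening recovery mechanism]\label{def}
In round $0$, set $\tau_j=k/m$, $\lambda_j=\tau_j/2$, $\nu_j=0$, $s=2^Bs_*$ and $\Phi_0=k$, and balance at level $L$. Then make repeated random \emph{draws}. A draw \emph{selects} row $i$ with probability proportional to $e^{z_i/s}$, and \emph{passes} with probability proportional to $e^L$.

After a pass with $s>s_*$, halve $s$. After a pass with $s=s_*$, return $J=\{j:r_j\le\gamma/(2m)\}$.

The $t$-th selection, of row $i$ say, starts round $t$. With $a_{ij}$ and $r_i$ as they were at the draw:
\begin{enumerate}
\item Multiply every $\tau_j$ by $1+\Lambda a_{ij}^2+\beta\,\mathbf 1(j\text{ was raised in round }t-1)$.
\item Add to $\nu_i$ the power of two $g$ that satisfies $1/2<gr_i^2\le1$.
\item Put $\Phi_t=t+\sum_j\tau_j$. Balance at the largest level $\ell\in\{0,\dots,L\}$ for which $(\Phi_{t-1},\Phi_t]$ contains a multiple of $2^\ell$.
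\item If $t=N$, give up.
\end{enumerate}
\end{definition}

The \emph{transcript} is the sequence of outcomes of the draws. The state is a function of the transcript, and depends on $\x$ in no other way. All proofs are in the appendix.

\subsection{Exact Sparse Signal Recovery}

\begin{theorem}[Noiseless Signal Recovery]\label{th:main}
Let $\W$ be any dictionary, let $\h$ follow assumption \ref{as}, and let $\x=\W^T\h$. With probability at least $1-\delta$, the mechanism returns a set $J$ such that
\[
S\subseteq J\qquad\text{and}\qquad\dim\operatorname{span}\{\W_j:j\in J\}\le D .
\]
Solving a linear system then gives $\hat\h$ with $\W^T\hat\h=\x$ and at most $D$ non-zero entries. \textbf{If} the Kruskal rank of $\W$ exceeds $D$, \textbf{then} $\hat\h=\h$. The mechanism uses $\mathrm{poly}(m,n,B)$ operations, and runs in polynomial time on rational input.
\end{theorem}

\textbf{Analysis}: The choice $R=\lceil\sqrt{\ln(2m/k)/\ln(4L)}\,\rceil$ gives
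\[
D\le\frac{64\phi}{\delta}\,k\,(4L)^{16}\exp\Big(5\sqrt{\ln(2m/k)\ln(4L)}\Big).
\]
The entries of the dictionary affect this bound only through $\log B$. For inputs of length polynomial in $m$ we have $L=O(\log m)$, whatever the entries are. This proves the following.

\begin{corollary}[Recovery almost up to the Kruskal Rank]\label{cor}
Fix $\phi$ and $\delta$, and consider rational inputs of length polynomial in $m$. For every dictionary of Kruskal rank $K$ and every support, a signal following assumption \ref{as} is recovered exactly in polynomial time, with probability at least $1-\delta$, provided that
\[
k\le K\cdot\exp\big(-C\sqrt{\log m\,\log\log m}\big).
\]
Here $C$ depends only on $\phi$, $\delta$ and the polynomial. If instead $\phi/\delta=m^{o(1)}$, the same holds up to a sparsity $K/m^{o(1)}$.
\end{corollary}

Randomness in the values cannot be dropped from theorem \ref{th:main}. Unless $\mathrm{NP}$ has randomized quasi-polynomial time algorithms, for each $\epsilon>0$ there is a factor $2^{\Omega(\log^{1-\epsilon}m)}$ within which the sparsest representation cannot be efficiently approximated, even for Boolean dictionaries (\citealp{foster}; see also \citealp{amaldi}). For $\epsilon<1/2$ that factor exceeds our $D/k$.

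\begin{framed}
\noindent For smooth sparse signals and every dictionary, the sparsity that can be recovered in polynomial time is within a factor $m^{o(1)}$ of the sparsity that can be recovered at all.
\end{framed}

The amount of noise that can be tolerated has to depend on $\gamma$, since two rows may be nearly equal. The next result also shows that $\x$ is needed only to finite precision.

\begin{proposition}[Noisy Signal Recovery]\label{pr:noise}
Let $\x=\W^T\h+\e$, where $\h$ follows assumption \ref{as} and $\e$ may depend on $\h$. \textbf{If} $\|\e\|\le\delta s_*/(16(m+B))$ and the Kruskal rank exceeds $D$, \textbf{then} with probability at least $1-\delta$ we have $S\subseteq J$, and least squares on $J$ gives $\|\hat\h-\h\|\le\|\e\|/\gamma$.
\end{proposition}

\subsection{Properties of the Whitened Dictionary}
Theorem \ref{th:main} rests on two facts. The first is deterministic.

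\begin{theorem}[Stable Whitening]\label{th:white}
For every dictionary and every transcript:
\begin{enumerate}
\item[(a)] At each draw, $\tau_j\le v_j\le2\tau_j$ for all $j$, and $\sum_j\tau_ja_{ij}^2\le1$ for all $i$.
\item[(b)] Throughout the run, $\Phi_t\le6N\Lambda$ and $\tr(\Id-\M)\le12N\Lambda$.
\item[(c)] For each $j$, the draws split into at most $10L^3$ consecutive blocks, within each of which $r_j$ varies by a factor of at most $\sqrt2$.
\end{enumerate}
\end{theorem}

\textbf{Analysis}: The bounds of \citet{arpit} are governed by sums of squared coherences. Part (a) enforces a weighted bound on these sums for any dictionary. As a result, a selection can greatly increase the demand of the rows correlated with it while adding at most $\Lambda$ to the total. Part (b) says that only a few directions are ever suppressed.

Part (c) removes the condition number. If supply were always matched exactly to demand, a small change in demand could rescale many rows by huge factors, again and again. Instead, rare rounds at a high level leave slack that absorbs frequent rounds at a low level. This bounds how often an average row is raised. The bonus $\beta$ turns that into a bound for every row, which is what an arbitrary support requires.

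The second fact uses the randomness of the signal. Call a draw \emph{accurate} if it selects a row with $z_i\ge Ls/2$, or passes while all $z_i\le2Ls$. For $j\in S$ define the \emph{exposure} $y_j=l_jr_j/s$. Let $Y_j$ be the largest value of $y_j$ at a pass, measured before $s$ is halved, with $Y_j=0$ if there is no pass.

\begin{theorem}[Exposure Bound]\label{th:exp}
Under assumption \ref{as}, let $\x=\W^T\h$ and $F=\phi(4L)^{4R+2}$. For every $j\in S$ and every integer $1\le q\le\lceil\log_2m\rceil$,
\[
\Pr\big(\text{all draws are accurate and }Y_j>2^{q-2}\big)\le F\,2^{-q}.
\]
\end{theorem}

\textbf{Analysis}: An active row can be long and still have a small score only if the other active rows cancel it. This confines $h_j$ to a short interval. For a fixed metric that is unlikely, but our metric was built from the data and could have adapted to $h_j$. The proof shows that such adaptation requires selecting rows correlated with row $j$. Those selections multiply $\tau_j$, which has limited room to grow.

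The two facts combine as follows. At an accurate pass the whitened energy $\x^T\M\x$ is at most $2Ls^2\sum_{j\in S}y_j$, and the next selections use up this energy. By part (c), the exposures of a row over all $B+1$ passes sum to $O(L^3Y_j)$, with no factor of $B$. So the mechanism does not give up. At the last pass every active row is tiny, and by part (b) the tiny rows span few dimensions.

\subsection{Connections with existing work}
\textbf{Auto-Encoders}: \citet{arpit} and \citet{rangamani} prove one-layer recovery for incoherent dictionaries. \citet{garg} bound the dimension needed for linear readout when the dictionary can be designed. Here the dictionary is given and arbitrary, and the price is an iterative encoder.

\textbf{Sparse Regression with Arbitrary Designs}: The closest work we know is \citet{chandrasekaran}. For any design and a uniformly random support with arbitrary values, they reach prediction error $\epsilon$ from $\mathrm{poly}(k,\log m,1/\epsilon)$ samples, with doubly logarithmic dependence on the condition number. Their preconditioner is fixed in advance and sets aside about $k^2$ coordinates, which they show is necessary for preconditioners of that kind. Our signal model is incomparable to theirs. Our conclusion is exact identification, and our bound is almost linear in $k$. \citet{kelner} prove further limits on preconditioning the Lasso. Lattice methods recover discrete signals from very few measurements, but are analyzed for random designs \citep{gamarnik}.

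\textbf{Error Correction}: A linear code in $\mathbb Q^m$ with distance $d$ is the kernel of some $\W^T$ with Kruskal rank $d-1$, and the syndrome of an error $\h$ is $\W^T\h$. So corollary \ref{cor} decodes \emph{every} such code of polynomial description length from $d/m^{o(1)}$ errors, at arbitrary positions and with smooth random values. The guarantee of \citet{candes} allows arbitrary values but assumes restricted isometry.

\textbf{Sparse Interpolation}: Let $\alpha_1,\dots,\alpha_n$ be distinct positive rationals, $n\le m$, and let $\W_j=(\alpha_1^{j-1},\dots,\alpha_n^{j-1})$. Descartes' rule of signs gives $K=n$. So a polynomial of degree below $m$, with $k$ terms and smooth random coefficients, is recovered in time $\mathrm{poly}(m)$ from its values at \emph{any} $km^{o(1)}$ positive points of polynomial bit length. The method of \citet{benor} uses points in geometric progression. Real Vandermonde matrices are exponentially ill-conditioned \citep{beckermann}, so even one factor of $\log(1/\gamma)$ in $D$ would make this application empty.

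\textbf{Data Whitening}: Making vectors both white and of unit length is the transform of \citet{forster}, used for subspace recovery by \citet{hardt}. Theorem \ref{th:white} maintains a weighted, regularized version of it online. The graded slack is borrowed from the sparse tables of \citet{itai}, and the multiplicative demands follow \citet{clarkson}. Sparse Bayesian learning \citep{wipf} also adapts a covariance of the form $\Sig$ to the input, by a different rule.

\textbf{Adaptive Data Analysis}: Our draws are the exponential mechanism of \citet{mcsherry}. Using stability to control adaptive reuse of data is due to \citet{dwork}, and tracking the loss of each individual separately appears in \citet{feldman}. In theorem \ref{th:exp} the protected quantity is one coefficient of the signal.

\section{Conclusion}
We studied the signal recovery question of \citet{arpit} for arbitrary dictionaries. 1) For smooth sparse signals, Kruskal rank determines the efficiently recoverable sparsity up to a factor $m^{o(1)}$. 2) Unit length and average incoherence need not be assumed, because adaptive whitening can maintain them. 3) Sparse coding, which is hard to approximate in the worst case, has an $m^{o(1)}$ approximation on every dictionary once the values are smoothed. The results are asymptotic: the constants are large, and we report no experiments. Our analysis does not cover binary signals or the learning of $\W$, and we do not know whether the factor $m^{o(1)}$ can be made polylogarithmic.

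\newpage
\appendix
\begin{center}\textbf{\large Appendix: On Minimal Conditions for Sparse Signal Recovery}\end{center}
\section{Proofs}
Theorem \ref{th:main} is deduced from theorems \ref{th:white} and \ref{th:exp}, whose proofs do not use it. We first record some facts used throughout.

The variances never decrease. So $\M\preceq\Id$ is non-increasing in the semidefinite order, and each $r_j$ is non-increasing. Cauchy--Schwarz gives $|a_{ij}|\le1$ and $z_i\le\|\x\|$. At any draw and for any $i$, the vector $\uu=\M\W_i/r_i$ satisfies
\begin{equation}\label{eq:iso}
\sum_jv_ja_{ij}^2=\sum_j\lambda_j(\W_j^T\uu)^2\le\uu^T\Sig\uu\le1 .
\end{equation}
If $i$ is selected, the Sherman--Morrison formula shows that step 2 makes the change
\begin{equation}\label{eq:sm}
\M\mapsto\M-c\,\uu\uu^T,\qquad c=\frac{gr_i^2}{1+g\W_i^T\M\W_i}\in[1/3,1].
\end{equation}
A run has at most $N+B+1\le m+B$ draws.

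\subsection{Noiseless Signal Recovery}
\begin{proof}[Proof of theorem \ref{th:main}]
\textbf{A good event.} A draw selects a row with $z_i<Ls/2$ with probability at most $me^{-L/2}$. If some $z_i>2Ls$, it passes with probability at most $e^{-L}$. So the event $\mathcal A$ that all draws are accurate fails with probability at most $2m(m+B)e^{-L/2}\le\delta/4$.

Let $q_*=\lceil\log_2m\rceil\le L$. By theorem \ref{th:exp}, the probability that $\mathcal A$ holds and some $j\in S$ has $Y_j>2^{q_*-2}$ is at most $kF/m$. This is at most $\delta/4$, because $256L^4kF/\delta\le N<m$. Next,
\[
\min(Y_j,2^{q_*-2})\le\frac12+\sum_{q=1}^{q_*-1}2^{q-2}\,\mathbf 1(Y_j>2^{q-2}).
\]
Multiplied by $\mathbf 1_{\mathcal A}$, the right side has expectation at most $1/2+LF/4\le LF/2$. We sum over $S$ and apply Markov's inequality. With probability at least $1-3\delta/4$, the event $\mathcal A$ holds together with
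\begin{equation}\label{eq:good}
\max_{j\in S}Y_j\le m/2,\qquad\sum_{j\in S}Y_j\le2kLF/\delta .
\end{equation}
Assume this from now on.

\textbf{The mechanism does not give up.} Before the first pass, $z_i\le\|\x\|\le m<Ls/2$, so there is no selection. At a pass with threshold $s$,
\[
\x^T\M\x=\sum_{j\in S}h_j\W_j^T\M\x\le\sum_{j\in S}l_jr_jz_j\le2Ls^2\sum_{j\in S}y_j .
\]
Until the next pass the threshold is $s/2$. By (\ref{eq:sm}), each selection in that period lowers $\x^T\M\x$ by $cz_i^2\ge L^2s^2/48$. So the period has at most $(96/L)\sum_{j\in S}y_j\le\sum_{j\in S}y_j$ selections, with $y_j$ evaluated at the pass that starts it.

Fix $j$ and one of its blocks from theorem \ref{th:white}(c). The threshold halves from each pass to the next, and $r_j$ varies by at most $\sqrt2$. Hence the values of $y_j$ at the passes of the block sum to at most $2\sqrt2\,Y_j\le3Y_j$. The total number of selections is therefore at most
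\[
30L^3\sum_{j\in S}Y_j\le60L^4kF/\delta<N .
\]

\textbf{The output.} At the last pass, (\ref{eq:good}) gives $r_j\le ms_*/(2l_j)\le\gamma/(2m)$ for $j\in S$. Thus $S\subseteq J$. Let $I\subseteq J$ index a basis of the span of the rows in $J$. A unit vector $\mathbf w=\sum_{j\in I}c_j\W_j$ has $\sum_j|c_j|\le\sqrt m/\gamma$, so
\[
(\mathbf w^T\M\mathbf w)^{1/2}\le\sum_{j\in I}|c_j|r_j\le1/2 .
\]
Since $\Id-\M\succeq0$, it follows that $\tr(\Id-\M)\ge3|I|/4$. Theorem \ref{th:white}(b) gives $|I|\le16N\Lambda\le D$. The vector $\x$ lies in the span of the rows in $I$. If the Kruskal rank $K$ exceeds $D$, then $J$ has fewer than $K$ elements. Its rows are then independent, and $\h$ is the only solution supported on $J$.

\textbf{Running time.} By theorem \ref{th:white}, $k/(2m)\le\lambda_j\le2m/\rho^2$. So there are $O(mLB)$ raises in total. On rational input, each $\lambda_j$ is $k/(2m)$ times a power of $1+\eta$ with exponent $O(LB)$. Each $\nu_j$ is a sum of at most $N$ powers of two with exponents $O(B)$. Hence $\M$, $r_j^2$ and $a_{ij}^2$ are rationals of polynomial length. So is $\tau_j$, being a product of at most $N+1$ such numbers. The state can thus be maintained exactly. The draws can be sampled in polynomial time with total variation error $\delta/8$ over the whole run.
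\end{proof}

\subsection{Noisy Signal Recovery}
\begin{proof}[Proof of proposition \ref{pr:noise}]
Fix $\h$ and $\e$. In any state, the noise changes each $z_i/s$ by at most $\|\e\|/s_*$. So it multiplies the probability of each transcript by at least $\exp(-2(m+B)\|\e\|/s_*)\ge1-\delta/8$. The set $J$ is a function of the transcript. By the previous proof, allowing $\delta/8$ for sampling error, $J$ contains $S$ and has independent rows with probability at least $1-\delta$. These rows have least singular value at least $\gamma$, which gives the error bound.
\end{proof}

\subsection{Stable Whitening}
\begin{proof}[Proof of theorem \ref{th:white}]
\textbf{(a)} Initially $v_j\le\tau_j$, since $r_j^2\le2$. The supply $v_j$ can increase only when $j$ is raised, and then by a factor of at most $1+\eta$. So just after a raise at level $\ell$,
\begin{equation}\label{eq:over}
v_j\le(1+\eta)^{2\ell+1}\tau_j\le2\tau_j .
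\end{equation}
Demands never decrease, so $v_j\le2\tau_j$ at all times. In particular $\lambda_j\le2\tau_j/\rho^2$, and every balancing terminates. It ends with $v_j\ge\tau_j$ for all $j$. The bound on coherences now follows from (\ref{eq:iso}).

\textbf{(b)} Write $\tau^t(Z)$ and $v^t(Z)$ for the total demand and supply of a set $Z$ at the end of round $t$. Let $Z_t$ be the set of rows raised in round $t$. We claim that if round $t\ge1$ has level $\ell<L$, then
\begin{equation}\label{eq:rec}
\tau^t(Z_t)\le10L\cdot2^\ell .
\end{equation}
Let $t'<t$ be the last round of level greater than $\ell$. It exists because round $0$ has level $L$. Put $Z=Z_{t'+1}\cup\dots\cup Z_t$ and $\Delta=\Phi_t-\Phi_{t'}$. The interval $(\Phi_{t'},\Phi_t]$ contains no multiple of $2^{\ell+1}$, so $\Delta\le2^{\ell+1}$.

Raising a row of $Z$ cannot lower the total supply of $Z$. Indeed, let $\Sig'=\Sig-\sum_{j\in Z}\lambda_j\W_j\W_j^T\succeq0$. Then
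\[
v(Z)=n-\tr(\M\Sig')+\rho^2\sum_{j\in Z}\lambda_j ,
\]
and such a raise leaves $\Sig'$ fixed while it lowers $\M$. By (\ref{eq:iso}) and (\ref{eq:sm}), step 2 of a round lowers $v(Z)$ by at most $1$. No row outside $Z$ is raised in rounds $t'+1,\dots,t$. Therefore
\[
v^t(Z)\ge v^{t'}(Z)-(t-t')\ge(1+\eta)^{2\ell+2}\tau^{t'}(Z)-(t-t')\ge(1+\eta)^{2\ell+2}\big(\tau^t(Z)-\Delta\big),
\]
where the last step uses $\Delta\ge t-t'+\tau^t(Z)-\tau^{t'}(Z)$. On the other hand, each row of $Z$ was last raised at a level at most $\ell$. So (\ref{eq:over}) gives $v^t(Z)\le(1+\eta)^{2\ell+1}\tau^t(Z)$. Together these yield $\tau^t(Z)\le(1+1/\eta)\Delta\le5L\Delta$, which proves (\ref{eq:rec}).

We now show $\Phi_t\le6N\Lambda$ by induction. It holds for $t=0$. If it holds for $t$, then $\Phi_t<m<2^L$, so rounds $1,\dots,t$ have levels below $L$. At most $\Phi_t/2^\ell$ of them have level $\ell$. By (\ref{eq:rec}),
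\[
\sum_{u=0}^t\tau^u(Z_u)\le k+10L^2\Phi_t\le11L^2\Phi_t .
\]
By (a), round $u+1$ increases $\Phi$ by at most $1+\Lambda+\beta\tau^u(Z_u)$. Since $t+1\le N$ and $k\le N$,
\[
\Phi_{t+1}\le k+N(1+\Lambda)+11\beta L^2\Phi_t\le3N\Lambda+\Phi_t/2\le6N\Lambda .
\]
Finally, $\tr(\Id-\M)=\sum_j(\lambda_j+\nu_j)\W_j^T\M\W_j$. The $\lambda_j$ contribute at most $\sum_jv_j\le2\sum_j\tau_j$. Each increment $g$ of a $\nu_i$ contributes at most $1$, because $r_i$ is non-increasing. So the trace is at most $2\Phi_t\le12N\Lambda$.

\textbf{(c)} By (b), $\tau_j$ stays in $[k/m,m]$ and so grows by a factor of at most $m^2$. Each round in which $j$ is raised, other than the last round of the run, is followed by growth of $\tau_j$ by a factor of at least $1+\beta$. So $j$ is raised in at most
\[
1+\frac{2\ln m}{\ln(1+\beta)}\le1+88L^2\ln m\le9L^3
\]
rounds. These rounds cut the draws into at most $10L^3$ blocks, on each of which $\lambda_j$ is constant. Take two draws of one block and mark the later one by a prime. By (a), $v_j\le2\tau_j\le2\tau_j'\le2v_j'$. Hence $r_j'\le r_j\le\sqrt2\,r_j'$.
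\end{proof}

\subsection{Exposure Bound}
We need a comparison lemma that charges only for the options actually drawn.

\begin{lemma}\label{lem}
Let the edges of a finite rooted tree carry two sets of real labels $\theta,\theta'$. Let $P$ be the law of the leaf reached by choosing each outgoing edge with probability proportional to $e^{\theta}$, and define $P'$ likewise from $\theta'$. Suppose that $\sum(\theta-\theta')^2\le\Delta^2$ along every path from the root to a leaf, where $0<\Delta\le1/4$. Then for $w>0$,
\[
P\{\omega:P(\omega)>e^wP'(\omega)\}\le2e^{-w/(4\Delta)} .
\]
\end{lemma}
\begin{proof}
For $|\zeta|\le1/4$ we have $e^{-\zeta}\le1-\zeta+\zeta^2$ and $e^{\zeta-4\zeta^2}\le1+\zeta-\zeta^2$. For the second, note that $\ln(1+\zeta-\zeta^2)-\zeta+4\zeta^2$ vanishes at $0$. Its derivative is $\zeta(5+9\zeta-8\zeta^2)/(1+\zeta-\zeta^2)$, which has the sign of $\zeta$.

Let $\kappa=1/(4\Delta)\ge1$, and put $\zeta=\kappa(\theta-\theta')$ on each edge, so that $|\zeta|\le1/4$. At a vertex, let $\pi,\pi'$ be the two laws of the outgoing edge. Then $\pi/\pi'=e^{\theta-\theta'}\E_\pi e^{\theta'-\theta}$, and Jensen's inequality gives $(\pi/\pi')^\kappa\le e^\zeta\,\E_\pi e^{-\zeta}$. With $\mu=\E_\pi[\zeta-\zeta^2]$,
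\[
\E_\pi\big[(\pi/\pi')^\kappa e^{-4\zeta^2}\big]\le(1+\mu)(1-\mu)\le1 .
\]
By induction on the depth, $\E_P[(P/P')^\kappa e^{-4\sum\zeta^2}]\le1$, where the sum runs along the path. Since $4\sum\zeta^2\le1/4$, we get $\E_P(P/P')^\kappa\le2$. Markov's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of theorem \ref{th:exp}]
Fix $j\in S$ and condition on the other entries of $\h$. Write $\x=\x^0+\xi l_j\W_j$, where $\xi=h_j/l_j\in[-1,1]$. For any real $\xi$, let $P_\xi$ be the law of the transcript on this input. We will bound $P_\xi$, outside a small exceptional set, by a multiple of one measure $Q$ that does not depend on $\xi$.

\textbf{Epochs.} For $p\ge1$ let $\sigma_p$ be the first pass at which $y_j>2^{p-2}$, and let $\sigma_0$ be the start of the run. The exposure starts below $1$, doubles when $s$ is halved, and otherwise does not increase. So $y_j\le2^{p-1}$ at every draw up to and including $\sigma_p$, and the $\sigma_p$ are distinct. \emph{Epoch $p$} consists of the draws after $\sigma_p$, up to and including $\sigma_{p+1}$ or the end of the run. During epoch $p$ we have $y_j\le2^p$. All of this is determined by the transcript, and $Y_j>2^{q-2}$ means that $\sigma_q$ occurs.

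At $\sigma_p$ with $p\ge1$, we have $r_j>s/(2l_j)\ge2\rho$. Hence
\begin{equation}\label{eq:live}
\W_j^T\M\W_j\ge r_j^2/2 .
\end{equation}
Let $\xi_p=-\W_j^T\M\x^0/(l_j\W_j^T\M\W_j)$, evaluated at $\sigma_p$. This number depends only on $\x^0$ and the transcript so far. The score of row $j$ at that pass is $z_j=|\xi-\xi_p|\,l_j\W_j^T\M\W_j/r_j$. If the pass is accurate, then $|\xi-\xi_p|\le4L/y_j$, and so
\begin{equation}\label{eq:loc}
|\xi-\xi_p|\le16L\,2^{-p}.
\end{equation}
With $\xi_0=0$, this also holds for $p=0$.

During epoch $p$, replacing $\xi$ by $\xi'$ changes the exponent $z_i/s$ by at most
\begin{equation}\label{eq:sens}
|\xi-\xi'|\,y_j|a_{ij}|\le2^p|\xi-\xi'|\,|a_{ij}|,
\end{equation}
and leaves the exponent of a pass unchanged.

\textbf{Few epochs are heavy.} Selecting $i$ multiplies $\tau_j$ by at least $1+\Lambda a_{ij}^2\ge2^{a_{ij}^2}$. By theorem \ref{th:white}(b), every transcript therefore satisfies
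\begin{equation}\label{eq:tot}
\sum_{\text{selections}}a_{ij}^2\le\log_2(m^2)\le L .
\end{equation}
Call an epoch \emph{light} if its selections have $\sum a_{ij}^2\le(4L)^{-6}$, and \emph{heavy} otherwise. A heavy epoch multiplies $\tau_j$ by more than $\Lambda(4L)^{-6}\ge(2m/k)^{1/R}$. At $\sigma_q$, theorem \ref{th:white}(a) and (\ref{eq:live}) give
\[
\tau_j\le v_j\le2\lambda_j\W_j^T\M\W_j\le2,
\]
where the last step uses $\Sig\succeq\lambda_j\W_j\W_j^T$. Since $\tau_j$ starts at $k/m$, at most $R$ of the epochs $0,\dots,q-1$ are heavy.

\textbf{Comparison within an epoch.} Fix a transcript ending at $\sigma_p$. The possible courses of epoch $p$ form a finite tree that does not depend on $\xi$. Let $P^p_\xi$ be the law of its leaf. Prune the tree by deleting each selection that would make the epoch heavy, together with everything below it. A pass is available at every remaining internal vertex, so the leaves of the pruned tree are exactly the light leaves. Let $\tilde P^p_\xi$ be the law on the pruned tree with the same exponents. Pruning can only lower the normalizing sums, so $P^p_\xi\le\tilde P^p_\xi$ on light leaves.

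Let $G$ be the grid of spacing $2^{-p}/(2L^2)$ on the interval (\ref{eq:loc}), endpoints included. It has $64L^3+1$ points. Define
\[
Q^p=\tilde P^p_{\xi_p}+\frac1{L|G|}\sum_{\xi'\in G}P^p_{\xi'} .
\]
This measure has mass $1+1/L$ and does not depend on $\xi$. Now let $\xi$ satisfy (\ref{eq:loc}), and let $\xi'\in G$ be a nearest grid point. We apply lemma \ref{lem} twice.
\begin{itemize}
\item On the pruned tree, compare $\xi$ with $\xi_p$. By (\ref{eq:sens}) we may take $\Delta=16L(4L)^{-3}=1/(4L^2)$. So the light leaves with $\tilde P^p_\xi>e^{1/L}\tilde P^p_{\xi_p}$ have mass at most $2e^{-L}$ under $\tilde P_\xi^p$, and hence under $P^p_\xi$.
\item On the full tree, compare $\xi$ with $\xi'$. Here $2^p|\xi-\xi'|\le1/(4L^2)$, so by (\ref{eq:sens}) and (\ref{eq:tot}) we may take $\Delta=1/(4L)$. The leaves with $P^p_\xi>eP^p_{\xi'}$ have mass at most $2e^{-L}$ under $P^p_\xi$.
\end{itemize}
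Call these two kinds of leaves \emph{exceptional}. Since $eL|G|\le(4L)^4$, every other leaf satisfies
\begin{equation}\label{eq:dom}
P^p_\xi\le e^{1/L}Q^p\ \text{ if it is light},\qquad P^p_\xi\le(4L)^4Q^p\ \text{ if it is heavy}.
\end{equation}

\textbf{Combining the epochs.} Let $\Omega$ be the set of transcripts ending at $\sigma_q$. For $\omega\in\Omega$, let $Q(\omega)$ be the product of the values of $Q^0,\dots,Q^{q-1}$ on its epochs. Since $q\le L$, we have $Q(\Omega)\le(1+1/L)^q\le e$. Suppose that $\omega$ satisfies (\ref{eq:loc}) for all $p\le q$ and has no exceptional epoch. At most $R$ of its epochs are heavy, so (\ref{eq:dom}) gives $P_\xi(\omega)\le e(4L)^{4R}Q(\omega)$. Accuracy implies (\ref{eq:loc}), and therefore
\[
P_\xi(\text{all draws are accurate and $\sigma_q$ occurs})\le4qe^{-L}+e(4L)^{4R}\sum_{\omega\in\Omega}Q(\omega)\,\mathbf 1\big(|\xi-\xi_q(\omega)|\le16L2^{-q}\big).
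\]
Neither $Q(\omega)$ nor $\xi_q(\omega)$ depends on $\xi$. Each indicator describes an interval of length $32L2^{-q}\ge1/m$. Averaging over $\xi$ with assumption \ref{as} bounds the probability by
\[
4L\,2^{-q}+32e^2L\,\phi\,(4L)^{4R}\,2^{-q}\le F\,2^{-q}.\qedhere
\]
\end{proof}

\end{document}
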